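# Exact Learning Rates for $l^1$-Regularized Kernel Classifiers at Every Polynomial Confidence Level

Claude

*Autonomous unpublished manuscript*

We study the classifiers obtained by $l^1$-regularization of kernel expansions over $m$ sample points, with a smooth Mercer kernel and a convex loss. We determine their worst-case learning exponent as a function of the permitted failure probability $m^{-d}$, $d\ge0$. The upper bounds improve the rate of Tong, Chen, and Yang, and they extend to losses of arbitrary growth, arbitrary compact input spaces, and arbitrary marginal distributions. The growth of the loss does not affect the rate in expectation, but it limits the rate at high confidence. We prove matching lower bounds for all values of the parameters. They cover the hinge and $q$-norm losses, concern the misclassification error itself, and hold for all regularization parameters simultaneously.

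## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, let $\rho$ be a probability measure on $Z=X\times\{-1,1\}$ with marginal $\rho_X$, and put $\mu(x)=\mathbb E(y\mid x)$. A function $f:X\to\mathbb R$ gives the classifier $\operatorname{sgn}f$, where $\operatorname{sgn}0=1$. Its misclassification error $\mathcal R(\operatorname{sgn}f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}$ is smallest for the Bayes rule $f_c=\operatorname{sgn}\mu$.

**Definition 1.** A *classifying loss* is a convex function $V:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $V'(0)<0$ and whose smallest zero is $1$.

The standard examples are the hinge loss $V_1(t)=(1-t)_+$, the $q$-norm losses $V_q(t)=(1-t)_+^q$ with $q>1$, and the least square loss $(1-t)^2$.

**Definition 2.** The loss $V$ has *increment exponent* $\theta\ge1$ if $V(t)\le c_\theta(1+|t|)^\theta$ on $\mathbb R$. It has *smoothness exponent* $\nu\in[1,2]$ if
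$$V(t+u)+V(t-u)-2V(t)\le c_\nu|u|^\nu,\qquad |t|\le1,\ |u|\le2.\tag{1}$$

Convex functions are locally Lipschitz, so every classifying loss satisfies (1) with $\nu=1$. For $V_q$ we may take $\nu=\min\{q,2\}$, and for the least square loss $\nu=2$.

Let $K$ be a Mercer kernel on $X$, with sections $K_x=K(x,\cdot)$ and reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from $\rho$, write $\mathbf x=\{x_i\}_{i=1}^m$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iV(y_if(x_i))$.

**Definition 3.** Let $\mathcal H_{K,\mathbf z}$ be the span of $K_{x_1},\dots,K_{x_m}$, and let $\Omega_{\mathbf z}(f)=\min\{\sum_i|a_i|:f=\sum_ia_iK_{x_i}\}$. The *$l^1$-regularized classifier* is $\operatorname{sgn}f_{\mathbf z,\lambda}$, where
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{2}$$

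The closest earlier work is that of Tong, Chen, and Yang [1]. Their result involves four further parameters, all defined below: the kernel smoothness $s$, an approximation exponent $\beta$, a variance power $\alpha$, and an exponent $\tau$ in a lower bound for $\rho_X$. Put $b=(1-\beta)/\beta$. For integer $s\ge2$ and $\tau<\infty$, [1, Theorem 26] bounds the excess generalization error by $m^{-\Gamma_{\rm old}}$ with confidence $1-\delta$, up to logarithms of $m$ and $1/\delta$, where
$$\Gamma_{\rm old}=\min\Big\{\frac{s/\tau}{1+b\theta},\ \frac1{1+b\theta},\ \frac1{2-\alpha+p_0(b+\alpha/2)}\Big\}.\tag{3}$$
Here $p_0>n/(n+s)$ is a covering exponent, equal to $n/s$ when $s>1+n/2$.

That analysis builds on the error decomposition of [2] and on tools from least square regression [3, 4]. Conditions on the marginal can be avoided by comparison with Hilbert norm regularization, as was done for the hinge loss in [5] and for least squares in [6]. Polynomial kernels are treated in [7]. The general rates in [8, 9] concern hypothesis spaces fixed in advance and use bounds on the growth of the loss. We know of no published improvement of (3) under the assumptions of [1], and of no corresponding lower bound.

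We show that the correct exponent depends on the confidence. Put
$$p=\frac n{n+s},\qquad A=2-\alpha+p\Big(b+\frac\alpha2\Big),\qquad \Gamma(d)=\min\Big\{\frac{1-pbd}{A},\ \frac{1+ps/\tau-2pbd}{A+p(b+1/\nu)}\Big\},\tag{4}$$
$$\Gamma_\infty=\min\Big\{\Gamma(0),\frac1{1+b\theta}\Big\},\qquad\Gamma^*(d)=\max\{\Gamma(d),\Gamma_\infty\}.\tag{5}$$
Scheme (2) attains the exponent $\Gamma(0)$ in expectation, for every classifying loss. It attains $\Gamma^*(d)$ with failure probability of order $m^{-d}$, and $\Gamma_\infty$ with logarithmic dependence on $1/\delta$ (Theorem 16). None of these exponents can be increased, even by choosing $\lambda$ from the data (Theorem 22). The loss of accuracy at high confidence is caused by rare outliers, as it is for the empirical mean of a heavy-tailed variable [10].

## 2. Preliminaries

The generalization error is $\mathcal E(f)=\int_ZV(yf(x))\,d\rho=\int_XQ_{\mu(x)}(f(x))\,d\rho_X$, where
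$$Q_\mu(t)=\frac{1+\mu}2V(t)+\frac{1-\mu}2V(-t).$$
Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. The loss is nonincreasing on $(-\infty,1]$ and nondecreasing on $[1,\infty)$, so $V(y\pi t)\le V(yt)$. Hence $\mathcal E$ has a minimizer $f_\rho^V$ with values in $[-1,1]$. We write
$$\mathcal A(f)=\mathcal E(f)-\mathcal E(f_\rho^V)=\int_X\Delta_x(f(x))\,d\rho_X,\qquad\Delta_x=Q_{\mu(x)}-\min Q_{\mu(x)}\ge0.$$
The following comparison inequality is from [11].

**Proposition 4.** *The function $\Psi(\mu)=V(0)-\min Q_\mu$ is nondecreasing on $[0,1]$, and every measurable $f$ satisfies*
$$\Psi\big(\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\big)\le\mathcal A(\pi f).$$

For the hinge loss, $\Psi(\mu)=\mu$. If $V''(0)$ exists, then expanding $Q_\mu$ at $0$ gives $\Psi(\mu)\ge c\mu^2$.

**Definition 5.** The space $\mathcal H_0$ consists of the sums $f=\sum_{j\ge1}a_jK_{u_j}$ with $u_j\in X$ and $\sum_j|a_j|<\infty$. The norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over these representations, and $\mathcal B_1$ is the unit ball.

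With $\kappa=\max_xK(x,x)$ we have $\|f\|_K\le\sqrt\kappa\|f\|$ and $\|f\|_\infty\le\kappa\|f\|$. We use a variant of the decomposition in [1, 2], in which the unbounded part of the loss appears in one nonnegative term.

**Proposition 6.** *For every $f\in\mathcal H_0$,*
$$\mathcal A(\pi f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|\le S(f)+P(f)+U(f)+\mathcal A(\pi f),$$
*where*
$$\begin{aligned}
S(f)&=\{\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(\pi f_{\mathbf z,\lambda})\}+\{\mathcal E_{\mathbf z}(\pi f)-\mathcal E(\pi f)\},\\
P(f)&=\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(f),\\
U(f)&=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(\pi f).
\end{aligned}$$
*Moreover, $U(f)\ge0$ and $\mathbb EU(f)\le\mathcal A(f)$.*

*Proof.* The right side exceeds the left by $\{\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(\pi f_{\mathbf z,\lambda})\}+\lambda\{\Omega_{\mathbf z}(f_{\mathbf z,\lambda})-\|f_{\mathbf z,\lambda}\|\}\ge0$. The last assertions follow from $V(y\pi t)\le V(yt)$ and $\mathcal E(\pi f)\ge\mathcal E(f_\rho^V)$. □

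We call $P$ the hypothesis error and $S$ the sample error. As in [1], we assume that for some $0<\beta\le1$
$$D(\lambda):=\inf_{f\in\mathcal H_0}\{\mathcal A(f)+\lambda\|f\|\}\le c_\beta\lambda^\beta,\qquad\lambda>0.\tag{6}$$

We also assume throughout that $K\in C^s(X\times X)$ for a real $s>0$. This means that $K$ extends to a function on $\mathbb R^{2n}$ with bounded derivatives up to order $\lceil s\rceil-1$, those of top order being Hölder continuous with exponent $s+1-\lceil s\rceil$. The extension need not be positive semidefinite.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $V$, $X$, a bound for the $C^s$ norm of $K$, and the exponents and constants in the assumptions. We write $F\asymp G$ when $cG\le F\le CG$.

## 3. Estimating the Hypothesis Error

We move a function of $\mathcal H_0$ into $\mathcal H_{K,\mathbf z}$ in two steps. The first is local polynomial reproduction [12], used as in [1, 4] but with the remainder measured in $\mathcal H_K$. The second fits this remainder at the sample points, in the spirit of [5, 6].

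**Definition 7.** For $\tau<\infty$, the pair $(X,\rho_X)$ satisfies *condition $L_\tau$* if every point of $X$ is the vertex of a cone in $X$ of fixed radius $R_0$ and fixed angle, and
$$\rho_X\{u\in X:|u-x|_2<r\}\ge c_\tau r^\tau,\qquad x\in X,\ 0<r\le1.$$
Condition $L_\infty$ imposes no restriction, and in that case $s/\tau=0$.

For finite $\tau$ these are the two geometric assumptions of [1]. They force $\tau\ge n$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree less than $s$, and let $J=\dim\mathcal P$.

**Lemma 8.** *Let $u,u_1,\dots,u_k\in X$ with $|u_j-u|_2\le r$. If $\sum_j\omega_jg(u_j)=g(u)$ for all $g\in\mathcal P$, then*
$$\Big\|K_u-\sum_j\omega_jK_{u_j}\Big\|_K\le C\Big(1+\sum_j|\omega_j|\Big)r^{s/2}.$$

*Proof.* The squared norm is $\iint K\,d\chi\,d\chi$, where $\chi=\delta_u-\sum_j\omega_j\delta_{u_j}$. The measure $\chi\otimes\chi$ annihilates the Taylor polynomial of $K$ at $(u,u)$ of degree $\lceil s\rceil-1$. On its support the Taylor remainder is at most $Cr^s$ in absolute value. □

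**Lemma 9.** *Assume $L_\tau$. Let $f\in\mathcal H_0$ and $\xi\ge1$. With confidence $1-e^{-\xi}$ there is $f_1\in\mathcal H_{K,\mathbf z}$, depending on the sample only through $\mathbf x$, such that*
$$\Omega_{\mathbf z}(f_1)\le C\|f\|,\qquad\|f-f_1\|_K^2\le C\|f\|^2(\xi/m)^{s/\tau}.$$

*Proof.* If $\tau=\infty$, take $f_1=0$. Otherwise consider a cone with vertex $0$, radius $1$, and the given angle. Its interior contains $J$ points that are unisolvent for $\mathcal P$. By continuity it contains $J$ balls of a common radius such that any choice of one point from each ball reproduces evaluation at $0$ on $\mathcal P$, with weights satisfying $\sum_j|\omega_j|\le A_0$. Here $A_0$ is a constant.

For $u\in X$ put
$$\varrho(u)=\min\Big\{\Big\|K_u-\sum_i\omega_iK_{x_i}\Big\|_K:\sum_i|\omega_i|\le A_0\Big\}.$$
For $r\le\min\{R_0,1\}$, map the model cone by a similarity of ratio $r$ into the cone at $u$. Each image ball has measure at least $cr^\tau$. If all of them contain a sample point, Lemma 8 applies. Therefore
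$$\operatorname{Prob}\{\varrho(u)>Cr^{s/2}\}\le J\exp(-cmr^\tau).$$
Since $\varrho(u)\le\sqrt\kappa$, this holds for all $r>0$ after enlarging $C$. Integration gives $(\mathbb E\varrho(u)^\xi)^{1/\xi}\le C(\xi/m)^{s/(2\tau)}$.

Write $f=\sum_ja_jK_{u_j}$ with $\sum_j|a_j|\le2\|f\|$. Obtain $f_1$ by replacing each $K_{u_j}$ with a combination attaining $\varrho(u_j)$. Then $\Omega_{\mathbf z}(f_1)\le2A_0\|f\|$ and $\|f-f_1\|_K\le\sum_j|a_j|\varrho(u_j)$. Minkowski's inequality in $L^\xi$, followed by Markov's inequality for the $\xi$th power, finishes the proof. □

The second step uses a functional introduced by Girosi [13].

**Lemma 10.** *For $g\in\mathcal H_K$ and $\eta>0$ there is $g_0\in\mathcal H_{K,\mathbf z}$, not depending on the labels, such that $\max_i|g_0(x_i)-g(x_i)|\le\eta$ and $\Omega_{\mathbf z}(g_0)\le\|g\|_K^2/(2\eta)$.*

*Proof.* Let $g_0=\sum_ia_iK_{x_i}$, where $a$ minimizes $\frac12\|g-\sum_ia_iK_{x_i}\|_K^2+\eta\sum_i|a_i|$. The derivative of the first term in $a_i$ is $g_0(x_i)-g(x_i)$, so optimality gives the first bound. Comparison with $a=0$ gives the second. □

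A slight shrinkage now allows us to bound $P(f)$ without any information on the growth of $V$.

**Theorem 11.** *Assume (1) and $L_\tau$. Let $f\in\mathcal H_0$, $\lambda>0$, $0<\eta\le1$, and $\xi\ge1$. With confidence $1-3e^{-\xi}$,*
$$P(f)\le2\mathcal A(\pi f)+C\Big\{\eta^\nu+\frac\xi m+\lambda\|f\|+\frac{\lambda\|f\|^2}\eta\Big(\frac\xi m\Big)^{s/\tau}\Big\}.$$

*Proof.* Take $f_1$ from Lemma 9, apply Lemma 10 to $g=(1-\eta)(f-f_1)$, and put $f_0=(1-\eta)f_1+g_0$. Then
$$\Omega_{\mathbf z}(f_0)\le C\|f\|+C\eta^{-1}\|f\|^2(\xi/m)^{s/\tau}.\tag{7}$$
Write $t_i=f(x_i)$ and $t_i'=f_0(x_i)$. By construction $t_i'=(1-\eta)t_i+\eta v_i$ with $|v_i|\le1$. Considering the cases $|t_i|\le1$ and $|t_i|>1$, we see that $|\pi t_i'-\pi t_i|\le2\eta$. We also have
$$V(y_it_i')-V(y_i\pi t_i')\le V(y_it_i)-V(y_i\pi t_i).$$
Indeed, the left side vanishes if $|t_i'|\le1$. If $t_i'>1$, then $t_i\ge t_i'$, and $t\mapsto V(y_it)$ is nondecreasing on $[1,\infty)$ for either label. The case $t_i'<-1$ is symmetric. The minimality in (2) now gives
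$$P(f)\le\lambda\Omega_{\mathbf z}(f_0)+\frac1m\sum_iW_i,\qquad W_i=V(y_i\pi t_i')-V(y_i\pi t_i).\tag{8}$$

Given $\mathbf x$, the $W_i$ are independent and satisfy $|W_i|\le C\eta$. Each $\Delta_x$ is nonnegative and satisfies (1), so $\Delta_x(t+u)\le2\Delta_x(t)+c_\nu|u|^\nu$ for $|t|\le1$ and $|u|\le2$. Hence $\mathbb E(W_i\mid\mathbf x)\le\Delta_{x_i}(\pi t_i)+C\eta^\nu$. By Hoeffding's inequality, with conditional confidence $1-e^{-\xi}$,
$$\frac1m\sum_iW_i\le\frac1m\sum_i\Delta_{x_i}(\pi t_i)+C\eta^\nu+C\eta\sqrt{\xi/m}.$$
The variables $\Delta_{x_i}(\pi t_i)$ are independent, lie in $[0,V(-1)]$, and have mean $\mathcal A(\pi f)$. Bernstein's inequality bounds their average by $2\mathcal A(\pi f)+C\xi/m$ with confidence $1-e^{-\xi}$. Since $\eta\sqrt{\xi/m}\le\eta^\nu+\xi/m$, the theorem follows from (7) and (8). □

## 4. Estimating the Sample Error

Let $\mathcal N_K(G,\varepsilon)$ and $\mathcal N_\infty(G,\varepsilon)$ be the least numbers of balls of radius $\varepsilon$ needed to cover $G$, in $\mathcal H_K$ and in the uniform norm. We need two known facts: Maurey's lemma [14] and the duality of metric entropy [15, 16].

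**Lemma 12.** *(a) Let $v_1,\dots,v_N$ have norm at most $1$ in a Hilbert space. For each $i\ge1$, every point of their absolutely convex hull is within $i^{-1/2}$ of an average of $i$ elements of $\{0,\pm v_1,\dots,\pm v_N\}$, repetitions allowed.*

*(b) Let $T$ be a compact operator from a Banach space into a Hilbert space. Suppose that the image of the unit ball has $\varepsilon$-covering number at most $\exp(a\varepsilon^{-\gamma})$ for all $\varepsilon>0$. Then the same holds for $T^*$, with $a$ multiplied by a constant depending only on $\gamma$.*

The estimate (10) below is of the type proved by Siegel and Xu [17], and we adapt their multiscale method to an arbitrary compact set. See [18] for this estimate and its dual for kernel dictionaries. Composing the two estimates halves the covering exponent.

**Proposition 13.** *With $p=n/(n+s)$, we have $\log\mathcal N_\infty(\mathcal B_1,\varepsilon)\le C\varepsilon^{-p}$ for all $\varepsilon>0$.*

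*Proof.* If $G$ is the absolutely convex hull of $N$ vectors of norm at most $1$ in $\mathcal H_K$, then
$$\log\mathcal N_K(G,rN^{-1/2})\le\begin{cases}CNr^{-2}\log(2r),&r\ge1,\\ N\log(24/r),&0<r<1.\end{cases}\tag{9}$$
For $1\le r\le\sqrt N$, count the at most $\binom{2N+i}i$ averages in Lemma 12(a) with $i=\lceil N/r^2\rceil$. For larger $r$ one ball suffices. For $r<1$, start from the at most $8^N$ balls obtained for $r=1$ and cover each, within the span of $G$, by $(3/r)^N$ smaller balls.

Let $B$ be a closed dyadic cube of side $2^{-k}$, $k\ge0$, that meets $X$. Fix a basis of the restriction of $\mathcal P$ to $X\cap B$, and choose nodes $u_j^B\in X\cap B$ maximizing the absolute value of its interpolation determinant. There are at most $J$ nodes. By Cramer's rule, the Lagrange polynomials satisfy $|\omega_j^B|\le1$ on $X\cap B$. Put
$$I_B(u)=\sum_j\omega_j^B(u)K_{u_j^B},\qquad u\in X\cap B.$$
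Lemma 8 gives $\|K_u-I_B(u)\|_K\le C2^{-ks/2}$. If $B'$ is the parent of $B$, then $I_{B'}$ is an $\mathcal H_K$-valued polynomial of degree less than $s$, and so
$$I_B(u)-I_{B'}(u)=\sum_j\omega_j^B(u)\big\{K_{u_j^B}-I_{B'}(u_j^B)\big\}.$$
Telescoping along nested cubes shows that each $K_u$ lies in $\sum_{k\ge0}G_k$. Here $G_k$ is the absolutely convex hull of $N_k\asymp2^{kn}$ vectors, some possibly zero, of norm at most $C2^{-ks/2}$. This sum is compact and absolutely convex, so it contains $\mathcal B_1$.

Fix an integer $k_0\ge0$ and apply (9), rescaled, to $G_k$ with $r=2^{(k-k_0)(n+s)/2-|k-k_0|s/4}$. The radii add up to at most $C2^{-k_0(n+s)/2}$. The logarithms of the covering numbers add up to at most
$$C\sum_{k<k_0}2^{kn}(1+k_0-k)+C2^{k_0n}\sum_{k\ge k_0}2^{-(k-k_0)s/2}(1+k-k_0)\le C2^{k_0n}.$$
Consequently
$$\log\mathcal N_K(\mathcal B_1,\varepsilon)\le C\varepsilon^{-2p}.\tag{10}$$

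The operator $T:l^1(X)\to\mathcal H_K$, $Ta=\sum_ua_uK_u$, maps the unit ball into $\mathcal B_1$. Its adjoint is the inclusion of $\mathcal H_K$ in $l^\infty(X)$. By Lemma 12(b), any $\mathcal H_K$-ball of radius $\sqrt\varepsilon$ is covered by $\exp(C\varepsilon^{-p})$ uniform balls of radius $\varepsilon$. By (10), $\exp(C\varepsilon^{-p})$ such $\mathcal H_K$-balls cover $\mathcal B_1$. □

Put $g_f(x,y)=V(y\pi f(x))-V(yf_\rho^V(x))$, so that $|g_f|\le V(-1)$ and $\mathbb Eg_f=\mathcal A(\pi f)$.

**Definition 14.** The pair $(V,\rho)$ has *variance power* $\alpha\in[0,1]$ if, for all measurable $f$,
$$\mathbb Eg_f^2\le c_\alpha(\mathbb Eg_f)^\alpha.\tag{11}$$

The value $\alpha=0$ is always admissible. Following [1], we localize by the sum of the excess error and the penalty. Write $\mathbb E_{\mathbf z}$ for the sample mean.

**Proposition 15.** *Assume (11). There is a constant $C_0$ with the following property. Let $\lambda>0$, $\xi\ge1$, and*
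$$r=C_0\Big\{(m\lambda^p)^{-\frac2{(2-p)(2-\alpha)}}+(\xi/m)^{\frac1{2-\alpha}}\Big\}.$$
*With confidence $1-7e^{-\xi}$, every $f\in\mathcal H_0$ satisfies*
$$|\mathbb Eg_f-\mathbb E_{\mathbf z}g_f|\le\tfrac12\{\mathcal A(\pi f)+\lambda\|f\|+r\}.$$

*Proof.* We may assume $r\le4V(-1)$, since otherwise the claim is trivial. For $j\ge0$ put
$$r_j=2^jr,\qquad H_j=\lambda^{-p}r_j^{p(1-\alpha/2)}+\xi+j,\qquad\mathcal F_j=\{f:\mathcal A(\pi f)+\lambda\|f\|\le r_j\}.$$
By Proposition 13, for each $k\ge0$ the set $\mathcal F_j$ contains a uniform $2^{-k}r_j^{\alpha/2}$-net with at most $\exp(C2^{kp}H_j)$ elements. Write $g_f$ as a telescoping series along the nearest points of these nets.

On the net with $k=0$ use Bernstein's inequality, with variance at most $c_\alpha r_j^\alpha$. The increments at level $k\ge1$ are bounded by $C2^{-k}r_j^{\alpha/2}$, and for these use Hoeffding's inequality. Allow failure probability $2e^{-\xi-j-k}$ for the union bound at level $k$. Outside these events,
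$$\sup_{f\in\mathcal F_j}|\mathbb Eg_f-\mathbb E_{\mathbf z}g_f|\le\frac{CH_j}m+Cr_j^{\alpha/2}\sum_{k\ge0}2^{-k}\sqrt{\frac{2^{kp}H_j+k}m}\le C\Big\{\frac{H_j}m+\sqrt{\frac{r_j^\alpha H_j}m}\Big\}.$$
The failure probabilities sum over $j$ and $k$ to less than $7e^{-\xi}$.

Since $H_j\le2^jH_0$, the last bound is at most $Cr_j(r^{1-\alpha}W+\sqrt W)$, where $W=H_0/(mr^{2-\alpha})$. For $C_0\ge1$ the choice of $r$ gives $W\le2C_0^{-1/2}$. The bound is therefore at most $r_j/4$ if $C_0$ is large. Apply it with the least $j$ for which $f\in\mathcal F_j$. □

## 5. Deriving Learning Rates

For $\zeta>0$ and $d\ge0$ put
$$\varepsilon=m^{-\zeta},\qquad\Lambda=\varepsilon^{\alpha/2}(m\varepsilon^{2-\alpha})^{1/p},\qquad\lambda_\zeta=\frac\varepsilon\Lambda,\qquad R=(\varepsilon m^{-d})^{-b}.\tag{12}$$
The two fractions in (4) are the values of $\zeta$ at which $\Lambda$ equals $R$ and $R^2m^{-s/\tau}\varepsilon^{-1/\nu}$, respectively. Comparing powers of $m$ gives
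$$\max\{R,\ R^2m^{-s/\tau}\varepsilon^{-1/\nu}\}\ \begin{cases}\le\Lambda&\text{if }\zeta\le\Gamma(d),\\ \ge\Lambda&\text{if }\zeta\ge\Gamma(d).\end{cases}\tag{13}$$
Note also that $\Gamma(d)\le\Gamma(0)\le1/(2-\alpha)$.

**Theorem 16.** *Let $V$ be a classifying loss with smoothness exponent $\nu$, and let $K\in C^s(X\times X)$ be a Mercer kernel with $s>0$. Assume (6), (11), and $L_\tau$ with $\tau\le\infty$. Put $\omega=\max\{1,s/\tau\}$. The following statements hold for all $m\ge1$ and $0<\delta<1$.*

*(a) Let $d\ge0$ satisfy $\Gamma(d)>0$, and take $\lambda=\lambda_{\Gamma(d)}$. Then $\mathbb E\mathcal A(\pi f_{\mathbf z,\lambda})\le Cm^{-\Gamma(d)}$, and with confidence $1-\delta$,*
$$\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E(f_\rho^V)\le C\Big\{\Big(\log\frac2\delta\Big)^\omega+\frac{m^{-d}}\delta\Big\}m^{-\Gamma(d)}.$$

*(b) Suppose also that $V$ has increment exponent $\theta$, and take $\lambda=\lambda_{\Gamma_\infty}$. With confidence $1-\delta$,*
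$$\mathcal E(\pi f_{\mathbf z,\lambda})-\mathcal E(f_\rho^V)\le C\Big(\log\frac2\delta\Big)^\omega m^{-\Gamma_\infty}.$$

*Proof.* Let $0<\zeta\le\Gamma(d)$ and $\lambda=\lambda_\zeta$. Applying (6) at the parameter $(\varepsilon m^{-d})^{1/\beta}$, we find a nonrandom $f\in\mathcal H_0$ with
$$\mathcal A(f)\le2c_\beta\varepsilon m^{-d},\qquad\|f\|\le2c_\beta R.$$
Theorem 11 with $\eta=\varepsilon^{1/\nu}$, together with (13), gives $P(f)\le C\xi^\omega\varepsilon$.

We have $m\lambda^p=\varepsilon^{-(2-\alpha)(1-p/2)}$ and $\zeta\le1/(2-\alpha)$, so $r\le C\xi\varepsilon$ in Proposition 15. Applied to $f_{\mathbf z,\lambda}$ and to $f$, that proposition yields
$$S(f)\le\tfrac12\{\mathcal A(\pi f_{\mathbf z,\lambda})+\lambda\|f_{\mathbf z,\lambda}\|\}+C\xi\varepsilon.$$
Proposition 6 now shows that, for every $\xi\ge1$, with confidence $1-10e^{-\xi}$,
$$\mathcal A(\pi f_{\mathbf z,\lambda})-2U(f)\le C\xi^\omega\varepsilon.\tag{14}$$

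For (a), take $\zeta=\Gamma(d)$ and recall that $\mathbb EU(f)\le2c_\beta\varepsilon m^{-d}$. Integrating the tail bound (14) gives the bound in expectation. For the other bound, take $\xi=\log(20/\delta)$ and apply Markov's inequality to $U(f)$ with failure probability $\delta/2$.

For (b), take $d=0$ and $\zeta=\Gamma_\infty$. The terms averaged in $U(f)$ are independent, nonnegative, and at most
$$c_\theta(1+\kappa\|f\|)^\theta\le C\varepsilon^{-b\theta}\le Cm\varepsilon.$$
Bernstein's inequality gives $U(f)\le2\mathbb EU(f)+C\xi\varepsilon$ with confidence $1-e^{-\xi}$. Combine this with (14), again with $\xi=\log(20/\delta)$. □

Proposition 4 turns these bounds into classification rates.

**Corollary 17.** *For the hinge loss, the bounds of Theorem 16 hold for $\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)$. If $V''(0)$ exists, they hold for the square of this quantity.*

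**Remark 18.** We compare the exponents with (3). The second fraction in $\Gamma(0)$ is a weighted average, with positive weights, of $1/A$ and $v=(s/\tau)/(b+1/\nu)$. The number $v$ is at least the first term of (3). The number $1/A$ is at least the third term, strictly so when $b+\alpha>0$.

It follows that $\Gamma(0)>\Gamma_{\rm old}$, except when $\alpha=0$, $\beta=1$, and both equal $1/2$. Likewise $\Gamma_\infty\ge\Gamma_{\rm old}$, with equality only in that case or when $\Gamma_{\rm old}=1/(1+b\theta)$. Part (b) also removes the logarithms of $m$ and the lower bound on the sample size from [1, Theorem 26].

For example, let $V=V_2$, $\alpha=1$, $s=2$, $n=\tau=4$, and $\beta=1/4$. Then
$$\Gamma_{\rm old}=\frac1{14},\qquad\Gamma^*(d)=\max\Big\{\frac{4-12d}{17},\frac17\Big\}.$$
For a $C^\infty$ kernel and fixed $d$, we can make $\Gamma(d)$ arbitrarily close to $1/(2-\alpha)$, for every $\beta>0$, every classifying loss, and every marginal. The corresponding exponent for the hinge loss in [1, Remark 28] is $\min\{\beta,1/(2-\alpha)\}$.

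The exponent $\Gamma(0)$ can be retained at high confidence by running (2) several times and taking the median of the predictions, a device used in [19].

**Corollary 19.** *Under the assumptions of Theorem 16(a), let $k$ be the least odd integer with $k\ge32\log(1/\delta)$, and suppose $k\le m$. Run (2) on $k$ disjoint blocks of size $m'=\lfloor m/k\rfloor$, with $\lambda_{\Gamma(0)}$ computed for $m'$. The pointwise median $\bar f$ of the projected outputs satisfies, with confidence $1-\delta$,*
$$\mathcal A(\bar f)\le C\big(m^{-1}\log(2/\delta)\big)^{\Gamma(0)}.$$

*Proof.* Let $C$ be the constant of Theorem 16(a), and call a projected output $f_j$ good if $\mathcal A(f_j)\le8C(m')^{-\Gamma(0)}$. Each is good with probability at least $7/8$. By Hoeffding's inequality, at least $3k/4$ are good with confidence $1-e^{-k/32}$. Since $\Delta_x$ is convex, at least $k/2$ indices satisfy $\Delta_x(f_j(x))\ge\Delta_x(\bar f(x))$, and at least $k/4$ of these are good. Thus $\Delta_x(\bar f(x))\le\frac4k\sum_{j\ \rm good}\Delta_x(f_j(x))$. Now integrate. □

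## 6. Establishing the Lower Bounds

We prove sharpness for losses whose exponents are attained, in the following sense.

**Definition 20.** Let $V$ be a classifying loss that vanishes on $[1,\infty)$, satisfies (1), and satisfies (11) with one constant for all $\rho$. It has *exact type* $(\alpha,\nu,\theta)$ if:

1. $V(-t)\asymp t^\theta$ for $t\ge1$.
2. For small $\mu>0$, we have $\Psi(\mu)\asymp\mu^{2/(2-\alpha)}$, and $Q_\mu$ has a minimizer $w_\mu\in(0,1]$ with $w_\mu\asymp\mu^{\alpha/(2-\alpha)}$.
3. For each small $\eta>0$, some $Q_{\mu^*}$ has a minimizer $t^*\in[1/2,1]$ with $Q_{\mu^*}(t^*\pm\eta)-Q_{\mu^*}(t^*)\ge c\eta^\nu$.

**Lemma 21.** *The hinge loss has exact type $(0,1,1)$. For $q>1$, the loss $V_q$ has exact type $(1,\min\{q,2\},q)$. Every triple in $[0,1]\times[1,2]\times[1,\infty)$ is the exact type of some loss.*

*Proof.* For a triple with $\nu>1$, let $V=0$ on $[1,\infty)$ and $V(t)=\int_t^1(u-t)\varphi(u)\,du$ for $t<1$, where
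$$\varphi(u)=\begin{cases}|u|^{\theta-2},&u<-1,\\ |u|^{2/\alpha-2},&-1\le u\le1/2,\\ (1-u)^{\nu-2},&1/2<u<1.\end{cases}$$
The first line is replaced by $0$ if $\theta=1$, and the second by $0$ if $\alpha=0$. For $\nu=1$, add the hinge loss to the loss constructed for $\nu=2$. Inequality (1) and property 1 are immediate for these losses and for $V_q$.

For $\alpha>0$, (11) follows from
$$|V(t)-V(t')|^{2/\alpha}\le C\Big\{V(t)+V(t')-2V\Big(\frac{t+t'}2\Big)\Big\},\qquad t,t'\in[-1,1].\tag{15}$$
To see this, put $t=y\pi f(x)$ and $t'=yf_\rho^V(x)$, integrate, and use the minimality of $f_\rho^V$ and Jensen's inequality. The constructed losses and $V_q$ with $1<q\le2$ satisfy (15), because they are Lipschitz and $V''(u)\ge c|u|^{2/\alpha-2}$ almost everywhere on $[-1,1]$. For $q>2$ the function $\sqrt{V_q}$ is convex. The braces in (15) are then at least $\frac12(\sqrt{V_q(t)}-\sqrt{V_q(t')})^2$, which suffices.

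For the constructed losses and the hinge loss,
$$Q_\mu(t)=V(0)+\mu V'(0)t+c|t|^{2/\alpha},\qquad|t|\le1/2,$$
with the last term absent when $\alpha=0$. Together with the bound $\Psi(\mu)\le C\mu$, valid for every classifying loss, this gives property 2. For $V_q$ with $q>1$, property 2 follows from smoothness near $0$ and $V_q''(0)>0$.

For property 3 with $\nu=1$, take $t^*=1$ and a fixed $\mu^*<1$ close to $1$. The left derivative of $Q_{\mu^*}$ at $1$ is then negative and the right derivative is positive. For $\nu>1$, take $t^*=1-\eta$, except that $t^*=1/2$ for $V_q$ with $q>2$. Choose $\mu^*\in[0,1]$ with $Q_{\mu^*}'(t^*)=0$. Then $Q_{\mu^*}''\ge V''/2\ge c\eta^{\nu-2}$ on $(t^*-\eta,t^*+\eta)$. □

**Theorem 22.** *Let $V$ have exact type $(\alpha,\nu,\theta)$. Let $s>0$, $n\le\tau\le\infty$, $0<\beta\le1$, and $d\ge0$. Let $X$ be a union of seven disjoint closed unit cubes in $\mathbb R^n$. For all large $m$ there are a Mercer kernel $K$ and a distribution $\rho$ with the following properties.*

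*The $C^s$ norm of $K$ is bounded, and (6), (11), and $L_\tau$ hold, all with constants independent of $m$. With probability at least $cm^{-d}$, every minimizer in (2), for every $\lambda>0$, satisfies*
$$\mathcal A(\pi f_{\mathbf z,\lambda})\ge cm^{-\Gamma^*(d)},\qquad\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\ge cm^{-(1-\alpha/2)\Gamma^*(d)}.$$

*Proof.* The kernel will have three blocks. They make the scheme fail for small, intermediate, and large $\lambda$, respectively.

*Step 1: parameters.* Use (12) with $\zeta=\Gamma^*(d)$. If $\zeta=\Gamma(0)$, the assertion follows from the one for $d=0$. It is therefore enough to treat two cases.

- Case I: $d=0$.
- Case II: $\zeta<\Gamma(0)$. Then $\zeta\ge\Gamma_\infty=1/(1+b\theta)$, so $m\varepsilon\le\varepsilon^{-b\theta}$.

Put $\sigma=\varepsilon^{1-\alpha/2}$ and $w=w_\sigma$, so that $\sigma w\asymp\Psi(\sigma)\asymp\varepsilon$. Since $\Gamma(d)\le\zeta\le\Gamma(0)\le1/(2-\alpha)$, we obtain, using (13),
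$$m\varepsilon\ge m\sigma^2\ge1,\qquad1\le\Lambda\le\max\{R,R^2m^{-s/\tau}\varepsilon^{-1/\nu}\}.\tag{16}$$
Let $L\ge1$ be a constant to be fixed in Step 6. Until then, only constants written $C_L$ depend on $L$, and $m$ is large in terms of $L$. Put $\eta=(L\varepsilon)^{1/\nu}$ and take $\mu^*,t^*$ from Definition 20. In Case II put $M=(Lm\varepsilon)^{1/\theta}\ge1$. In Case I put $M=\infty$, with $1/M=0$.

The definition of $Q_\mu$ gives
$$\big|\{Q_\mu(t)-Q_\mu(t')\}-\{Q_{\mu'}(t)-Q_{\mu'}(t')\}\big|\le C|\mu-\mu'||t-t'|,\qquad t,t'\in[-2,2].\tag{17}$$
If $|\mu|\le11\sigma$, it follows that $Q_\mu(-w)=Q_{-\mu}(w)\le Q_\sigma(w)+C\sigma w\le V(0)+C\varepsilon$. Also $\min Q_\mu\ge V(0)-\Psi(11\sigma)$. Hence
$$Q_\mu(-w)-\min Q_\mu\le C\varepsilon,\qquad|\mu|\le11\sigma.\tag{18}$$

*Step 2: the distribution and the kernel.* Give each of the cubes $X_1,\dots,X_7$ mass $1/7$, spread uniformly except on $X_5$. Let $u_0$ be the center of $X_5$.

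For finite $\tau$, the density on $X_5$ is proportional to $|x-u_0|_2^{\tau-n}$. Then $L_\tau$ holds, because a fixed fraction of any ball of radius $r\le1$ centered in $X_5$ lies in $X_5$ at distance at least $cr$ from $u_0$. For $\tau=\infty$, the density is uniform outside the ball of radius $1/4$ about $u_0$ and zero inside. In both cases choose $h=cm^{-1/\tau}<1/4$ so that the ball of radius $h$ about $u_0$ has mass at most $1/(4m)$.

The conditional mean of the label is constant on each cube:

| Cube | $X_1,X_2$ | $X_3,X_6$ | $X_4$ | $X_5$ | $X_7$ |
|---|---|---|---|---|---|
| $\mu$ | $\mu^*$ | $\sigma$ | $1$ in Case I; $1-2m^{-1-d}$ in Case II | $1$ | $-\sigma$ |

Fix a smooth function $0\le\psi\le1$ supported in the unit ball and equal to $1$ on the ball of radius $1/2$. The kernel vanishes between any two of the blocks $X_1\cup\dots\cup X_5$, $X_6$, and $X_7$. Thus (2) splits into three separate problems.

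On $X_7$ let $K=w$. Divide $X_6$ into $N=\lceil(m\sigma^2)^{1/n}\rceil^n\asymp m\sigma^2$ equal cubes with centers $u_1,\dots,u_N$, and put
$$\psi_j=\psi\big(4N^{1/n}(\cdot-u_j)\big),\qquad K(x,x')=1+N^{-s/n}\sum_{j=1}^N\psi_j(x)\psi_j(x'),\qquad x,x'\in X_6.$$

On the remaining block, identify $t\in\mathbb R^5$ with the function equal to $t_k$ on $X_k$. Put
$$t^{(0)}=(t^*,t^*,-w,1,1),\qquad\ell(t)=t_2-\gamma t_1+\frac{10\eta}wt_3-\frac\eta Mt_4,$$
where $\gamma$ is determined by $\ell(t^{(0)})=0$. For large $m$ we have $0<\gamma<1$. Regard $\ell$ as a vector, so that $|\ell|_2\ge1$, and define
$$\mathbf e=\frac\ell{|\ell|_2},\qquad a=\Big(\frac\eta{L\Lambda|\ell|_2}\Big)^{1/2}\le1,\qquad\psi_0=\psi\Big(\frac{\cdot-u_0}h\Big).$$
Let $\phi=a\mathbf e+h^{s/2}\psi_0$ if $a\le h^{s/2}$, and let $\phi=a\mathbf e$ otherwise. Set
$$K(x,x')=(I-\mathbf e\mathbf e^T)_{jk}+\phi(x)\phi(x'),\qquad x\in X_j,\ x'\in X_k,\ j,k\le5.$$
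All three blocks are positive semidefinite. Every term containing $\psi_0$ has coefficient at most $h^s$, and the bumps on $X_6$ have disjoint supports. So the $C^s$ norm of $K$ is bounded independently of $m$.

Consider an expansion on the five-cube block whose centers avoid the support of $\psi_0$. If its coefficients in $X_k$ add up to $v_k$, it equals
$$(I-\mathbf e\mathbf e^T)v+a\langle\mathbf e,v\rangle\phi.\tag{19}$$
Thus $\|t\|\le\sum_k|t_k|$ whenever $\ell(t)=0$. Taking $v=\mathbf e$ gives $\|\phi\|\le2/a$. When $a\le h^{s/2}$, we also have $K_{u_0}-K_u=h^{s/2}\phi$ for $u\in X_5$ outside the support of $\psi_0$. Hence in all cases
$$\|\phi\|\le2/\max\{a,h^{s/2}\}.\tag{20}$$

*Step 3: the approximation error.* We define three functions. Each equals $w$ on $X_6$ and $-w$ on $X_7$. These values minimize the conditional error there and add at most $2$ to the norm.

Let $f^{(0)}=t^{(0)}$ on the five-cube block. Only $X_3$ and $X_4$ contribute to its excess error. By (18) and $m\varepsilon\ge1$,
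$$\mathcal A(f^{(0)})\le C\varepsilon,\qquad\|f^{(0)}\|\le C.$$

In Case I let $f^{(1)}=f^{(0)}$. In Case II let $f^{(1)}=(t^*,t^*,w,1+20M,1)$. This vector is annihilated by $\ell$, and its excess error is at most $m^{-1-d}V(-1-20M)$. In both cases,
$$\mathcal A(f^{(1)})\le C_L\varepsilon m^{-d},\qquad\|f^{(1)}\|\le C_L\varepsilon^{-b}.$$

Finally let $t^{(2)}=(t^*,t^*,w,w',1)$, where $w'\in[0,1]$ minimizes the conditional error on $X_4$. Then $20\eta\le\ell(t^{(2)})\le21\eta$, so $0<\langle\mathbf e,t^{(2)}\rangle\le21L\Lambda a^2$. Put
$$f^{(2)}=(I-\mathbf e\mathbf e^T)t^{(2)}+a^{-1}\langle\mathbf e,t^{(2)}\rangle\phi.$$
This function agrees with $t^{(2)}$ on $X_1,\dots,X_4$ and is at least $1$ on $X_5$. Therefore $\mathcal A(f^{(2)})=0$. By (20) and (16),
$$\|f^{(2)}\|\le C+42L\Lambda\min\{1,ah^{-s/2}\}\le C+C_L\min\big\{\Lambda,(\Lambda\varepsilon^{1/\nu}m^{s/\tau})^{1/2}\big\}\le C_LR.$$

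Use $f^{(2)}$ for $\lambda^\beta\le\varepsilon m^{-d}$, $f^{(1)}$ for $\varepsilon m^{-d}\le\lambda^\beta\le\varepsilon$, $f^{(0)}$ for $\varepsilon\le\lambda^\beta\le1$, and the zero function for $\lambda\ge1$. This gives $D(\lambda)\le C_L\lambda^\beta$ for all $\lambda>0$.

*Step 4: the bad event.* Let $m_k$ be the number of sample points in $X_k$, and let $\hat\mu_k$ be their mean label. With probability at least $1/2$, the inputs have all of the following properties.

- No point lies in the support of $\psi_0$, and every $m_k\ge m/8$.
- For each $j\ge1$, the support of $\psi_j$ contains at most $Cm/N$ points, and $\{\psi_j=1\}$ contains at least $cm/N$ points.
- Some sample point of $X_6$ lies outside all these supports.

Indeed, the support of $\psi_0$ is hit with probability at most $1/4$. The other requirements hold with probability tending to $1$ by Chernoff's bound, since $m/N\asymp\sigma^{-2}$ is a positive power of $m$.

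Given such inputs, consider three events. They concern labels in different cubes, so they are independent.

(i) For $k=1,2,3,7$, the mean $\hat\mu_k$ is within $10m^{-1/2}$ of its expectation. By Chebyshev's inequality this has probability at least $1/2$. It implies $|\hat\mu_3|,|\hat\mu_7|\le11\sigma$.

(ii) In Case II, exactly one label in $X_4$ is negative. This has probability $m_4m^{-1-d}(1-m^{-1-d})^{m_4-1}\ge m^{-d}/(8e)$. In Case I nothing is required.

(iii) At least $cN$ indices $j$ satisfy
$$\sum_iy_i\psi_j(x_i)\le-\sqrt{m/N}.\tag{21}$$
Each sum has bounded independent terms, mean at most $C\sqrt{m/N}$, and variance at least $cm/N\to\infty$. By the Berry–Esseen theorem, (21) has probability bounded below. The fraction of indices satisfying (21) thus lies in $[0,1]$ and has mean bounded below. So (iii) has probability at least $c$.

The intersection of all these events has probability at least $cm^{-d}$. Fix a sample in it, and let $\hat f$ be any minimizer in (2).

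*Step 5: small and large $\lambda$.* On $X_6$ we can write $\hat f=v_0+\sum_jv_j\psi_j$. Subtracting two sample sections shows that $\Omega_{\mathbf z}(\psi_j)\le2N^{s/n}$.

Suppose that $j$ satisfies (21), that $v_0\ge0$, and that $v_0+v_j\ge0$. Then $\hat f\ge0$ on the support of $\psi_j$. For sample points there, the left derivative of the convex function $t\mapsto V(y_it)$ at $\hat f(x_i)$ is at least $y_iV'(0)$. The derivative of the objective in the direction $-\psi_j$ is therefore at most
$$-|V'(0)|(mN)^{-1/2}+2\lambda N^{s/n}.$$
Now $N^{-s/n}(mN)^{-1/2}\asymp\sigma N^{-1/p}\asymp\varepsilon/\Lambda$. For a small constant $c_1$ and $\lambda\le c_1\varepsilon/\Lambda$, the derivative is negative, contradicting minimality. For such $\lambda$, either $v_0<0$, or $v_0+v_j<0$ for all $j$ satisfying (21). In both cases $\hat f<0$ on a subset of $X_6$ of measure at least $c$.

On $X_7$, $\hat f$ is a constant $t$ minimizing $(m_7/m)Q_{\hat\mu_7}(t)+\lambda|t|/w$. Since $|Q_{\hat\mu_7}'(0)|\le C\sigma$ and $\sigma w\asymp\varepsilon$, there is $C_1$ such that $t=0$ whenever $\lambda\ge C_1\varepsilon$. Then $\operatorname{sgn}\hat f=1\ne f_c$ on $X_7$. Neither $c_1$ nor $C_1$ depends on $L$.

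*Step 6: intermediate $\lambda$.* Let $c_1\varepsilon/\Lambda\le\lambda\le C_1\varepsilon$, and restrict $\hat f$ to the five-cube block. Outside the support of $\psi_0$ it is a vector $\hat t\in\mathbb R^5$. Formula (19) gives $\Omega_{\mathbf z}(t^{(0)})\le5$ and
$$|\ell(\hat t)|\le|\ell|_2a^2\Omega_{\mathbf z}(\hat f)=\frac\eta{L\Lambda}\Omega_{\mathbf z}(\hat f).\tag{22}$$
Put $G_k(t)=(m_k/m)\{Q_{\hat\mu_k}(t)-Q_{\hat\mu_k}(t_k^{(0)})\}$. Comparison with $t^{(0)}$ yields
$$\sum_{k=1}^5G_k(\hat t_k)+\lambda\Omega_{\mathbf z}(\hat f)\le5C_1\varepsilon.\tag{23}$$

We have $m^{-1/2}\eta\le\sqrt L\varepsilon$, because $m\varepsilon\ge1$ and $\eta\le\sqrt{L\varepsilon}$. For $k=1,2$, inequality (17) and property 3 of Definition 20 therefore give
$$G_k(t)\ge-C\sqrt L\varepsilon\quad\text{for }|t-t^*|\le\eta,\qquad G_k(t^*\pm\eta)\ge(cL-C\sqrt L)\varepsilon.$$
For large $L$ the last bound is positive, and by convexity it extends to all $|t-t^*|\ge\eta$. Further, $G_3\ge-C\varepsilon$ by (18), $G_4\ge-V(-1)/m\ge-C\varepsilon$, and $G_5\ge0$. Hence each of the six terms on the left of (23) is at most $C\sqrt L\varepsilon$.

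On the other hand, $\hat t_4\ge M$ is possible only in Case II, and then the negative label gives
$$G_4(\hat t_4)\ge\frac{V(-M)-V(-1)}m\ge(cL-C)\varepsilon.$$
If $|\ell(\hat t)|\ge\eta$, then (22) gives $\lambda\Omega_{\mathbf z}(\hat f)\ge c_1L\varepsilon$. Fixing $L$ large enough, we conclude that
$$|\hat t_1-t^*|<\eta,\qquad|\hat t_2-t^*|<\eta,\qquad\hat t_4<M,\qquad|\ell(\hat t)|<\eta.$$
Since $\ell(t^{(0)})=0$,
$$\frac{10\eta}w(\hat t_3+w)=\ell(\hat t)-(\hat t_2-t^*)+\gamma(\hat t_1-t^*)+\frac\eta M(\hat t_4-1)\le4\eta.$$
Thus $\hat t_3<0$, and $\operatorname{sgn}\hat f\ne f_c$ on $X_3$.

*Step 7: conclusion.* For every $\lambda>0$ we have found a set of measure at least $c$ on which $|\mu|=\sigma$ and $\operatorname{sgn}\hat f\ne f_c$. So the excess misclassification error is at least $c\sigma$. On this set, Jensen's inequality gives $Q_\mu(\pi\hat f)\ge V(\mu\,\pi\hat f)\ge V(0)$. Therefore $\mathcal A(\pi\hat f)\ge c\Psi(\sigma)\ge c\varepsilon$. □

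Theorems 16 and 22, together with Proposition 4 and property 2 of Definition 20, give the exact exponents.

**Corollary 23.** *In the setting of Theorem 22, consider all pairs $(K,\rho)$ that satisfy its assumptions with the same constants. Let $\delta=c'm^{-d}$, where $c'>0$ is fixed and sufficiently small. For large $m$, the best bound on $\mathcal A(\pi f_{\mathbf z,\lambda})$ that any rule for choosing $\lambda$ can guarantee over this class with confidence $1-\delta$ lies between*
$$cm^{-\Gamma^*(d)}\qquad\text{and}\qquad C(1+d\log m)^{\max\{1,s/\tau\}}m^{-\Gamma^*(d)}.$$
*For the excess misclassification error, the same holds with both bounds raised to the power $1-\alpha/2$.*

**Remark 24.** For $d=0$, and likewise in expectation, the bounds agree up to a constant factor. For large $d$ we have $\Gamma^*(d)=\Gamma_\infty$. Hence no bound for (2) with polylogarithmic dependence on $1/\delta$ can have an exponent above $\Gamma_\infty$ over this class. When $\Gamma_\infty<\Gamma(0)$, the median in Corollary 19 therefore has a better worst-case exponent at high confidence than any tuning of a single run.

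The kernel and the distribution in Theorem 22 depend on $m$, so the theorem concerns uniform guarantees. Theorem 16 also applies to the least square loss, and to the hinge loss with a variance power $\alpha>0$ coming from a noise condition. These two cases fall outside Definition 20, and we do not claim sharpness for them.

## References

[1] H. Tong, D.-R. Chen, and F. Yang, "Learning rates for $l^1$-regularized kernel classifiers," *Journal of Applied Mathematics*, vol. 2013, Article ID 496282, 2013.

[2] Q. Wu and D.-X. Zhou, "Learning with sample dependent hypothesis spaces," *Computers and Mathematics with Applications*, vol. 56, pp. 2896–2907, 2008.

[3] L. Shi, Y. Feng, and D.-X. Zhou, "Concentration estimates for learning with $l^1$-regularizer and data dependent hypothesis spaces," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 286–302, 2011.

[4] H.-Y. Wang, Q.-W. Xiao, and D.-X. Zhou, "An approximation theory approach to learning with $l^1$ regularization," *Journal of Approximation Theory*, vol. 167, pp. 240–258, 2013.

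[5] Q. Wu and D.-X. Zhou, "SVM soft margin classifiers: linear programming versus quadratic programming," *Neural Computation*, vol. 17, pp. 1160–1187, 2005.

[6] Z.-C. Guo and L. Shi, "Learning with coefficient-based regularization and $l^1$-penalty," *Advances in Computational Mathematics*, vol. 39, pp. 493–510, 2013.

[7] H. Tong, D.-R. Chen, and F. Yang, "Classification with polynomial kernels and $l^1$-coefficient regularization," *Taiwanese Journal of Mathematics*, vol. 18, pp. 1633–1651, 2014.

[8] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[9] M. Schölpple, F. Liu, and I. Steinwart, "Self-regularized learning methods," arXiv:2603.17160, 2026.

[10] O. Catoni, "Challenging the empirical mean and empirical variance: a deviation study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 48, pp. 1148–1185, 2012.

[11] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe, "Convexity, classification, and risk bounds," *Journal of the American Statistical Association*, vol. 101, pp. 138–156, 2006.

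[12] H. Wendland, "Local polynomial reproduction and moving least squares approximation," *IMA Journal of Numerical Analysis*, vol. 21, pp. 285–300, 2001.

[13] F. Girosi, "An equivalence between sparse approximation and support vector machines," *Neural Computation*, vol. 10, pp. 1455–1480, 1998.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, exposé 5, École Polytechnique, 1980–1981.

[15] J. Bourgain, A. Pajor, S. J. Szarek, and N. Tomczak-Jaegermann, "On the duality problem for entropy numbers of operators," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 1376, pp. 50–63, Springer, 1989.

[16] S. Artstein, V. Milman, and S. J. Szarek, "Duality of metric entropy," *Annals of Mathematics*, vol. 159, pp. 1313–1328, 2004.

[17] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Foundations of Computational Mathematics*, vol. 24, pp. 481–537, 2024.

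[18] T. Karvonen and G. Santin, "Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature," arXiv:2612.30488, 2026.

[19] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *Journal of Machine Learning Research*, vol. 17, no. 18, pp. 1–40, 2016.
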